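# $\mathcal B^4$ Is Asymptotically Minimax: Prior-Free Assessment of Plausible Code Solutions with Plausible Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The strategy $\mathcal B^4$ of Chen et al. selects one of $N$ generated code solutions using $M$ generated tests, any of which may be wrong. Its guarantee bounds the error of its posterior by the distances between its Beta priors and the unknown true priors. We show that these distances can be removed. Suppose that test outcomes have a fixed positive noise level and that $M\ge \ln^4N$, and let $r_N=\ln\ln N/(4\sqrt{\pi\ln N})$. Then the worst expected approximation error of $\mathcal B^4$ over all priors is $(3+o(1))r_N$, and its worst loss of Pass@1 against the optimal strategy is $(1+o(1))r_N$. No strategy that is ignorant of the prior achieves a smaller leading constant for this loss. The loss remains $O(r_N)$ with only $O(\ln N)$ tests. We also obtain an asymptotic formula for the error probability of $\mathcal B^4$, which Chen et al. left open.

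## 1 Introduction

Language models can produce many candidate programs for a task, together with tests for them. When neither is reliable, a program has to be chosen from the pattern of passes and failures. Heuristics such as MaxPass and CodeT [3] do so by counting. Chen et al. [1] gave a Bayesian model of the problem and derived $\mathcal B^4$, which approximates the posterior by a product of four Beta functions.

Their approximation theorem ties the quality of $\mathcal B^4$ to the accuracy of its priors, and it gives no decay as the passing matrix grows. Later work calibrates the priors on labeled tasks [6], or compares $\mathcal B^4$ with exact inference under the same Beta priors [2]. It does not determine how much is lost when the priors are wrong.

In this work, we determine that loss. Only matrices with exactly one correct solution turn out to matter. In the difficult cases, each solution is summarized by a point in the plane, and the correct point is shifted in a direction set by the unknown parameters. The optimal strategy looks along that direction, whereas $\mathcal B^4$ looks at the length. Comparing the two rules gives sharp constants.

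Our contributions are as follows.

- **Prior-Free Bound.** We find the exact worst-case expected approximation error of $\mathcal B^4$ to leading order. It tends to zero however wrong the priors are (Theorem 1).
- **Error Probability.** We give a Gaussian formula for the probability that $\mathcal B^4$ selects an incorrect solution (Theorem 2).
- **Optimality.** We prove that $\mathcal B^4$ has minimax regret, including the leading constant (Theorem 3).
- **Working Conditions.** We show that logarithmically many tests suffice for the same regret rate, and that conditions on the noise and on the number of tests are needed (Theorem 4 and Proposition 1).

## 2 Preliminaries

*Notations.* We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\|\cdot\|$ for the Euclidean norm. Put
$$b=\sqrt{2\ln N},\qquad \kappa=\frac{\ln b}{b},\qquad r_N=\frac{\ln\ln N}{4\sqrt{\pi\ln N}}=\frac{\kappa}{\sqrt{2\pi}}+O(1/b).$$
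Note that $1/b=o(r_N)$. Positive constants $c,C,C_0,\dots$ and those in $O(\cdot)$ and $\asymp$ depend only on the noise level $\varepsilon$ and the Beta hyperparameters below. The values of $c$ and $C$ may change between lines. Throughout, $N$ exceeds such a constant.

### 2.1 Problem Definition

We use the model of [1], with parameters $\theta=(\theta_x,\theta_y,\theta_1,\theta_0)\in(0,1]\times[0,1]^3$.

**Assumption 1 (Generation).** The correctness labels $X_i\sim\mathrm{Bern}(\theta_x)$ of the $N$ solutions and $Y_j\sim\mathrm{Bern}(\theta_y)$ of the $M$ tests are independent. If $X_i=1$, row $i$ of the passing matrix $E$ equals $Y$. Given $(X,Y)$, the other entries are independent with $E_{ij}\sim\mathrm{Bern}(\theta_{Y_j})$. We condition on at least one solution being correct, and call the resulting law $P_\theta$.

We identify $X$ with the set of correct solutions. Together with $E$, it determines $Y$. A *prior* $\Pi$ is any distribution of $\theta$, and $P_\Pi=\int P_\theta\,d\Pi$. Conditioning a hierarchical model on $X\neq\emptyset$ reweights its prior by $1-(1-\theta_x)^N$ (see [2]), and $\Pi$ denotes the reweighted prior. For a product prior, only the factor for $\theta_x$ changes.

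**Assumption 2 (Noise).** For a fixed $\varepsilon\in(0,1/4)$, the parameters lie in $\Theta_\varepsilon=\{\theta:v(\theta)\ge\varepsilon\}$, where
$$v(\theta)=(1-\theta_x)\big[\theta_y\theta_1(1-\theta_1)+(1-\theta_y)\theta_0(1-\theta_0)\big].$$

In the unconditioned model, $v$ is the mean variance of a passing state given its two labels. The assumption allows $\theta_0=0$, $\theta_0\ge\theta_1$, $\theta_y\in\{0,1\}$, and arbitrarily small $\theta_x$.

A *strategy* $\mathcal S$ maps $E$ to a solution, possibly at random. Let $\mathrm{err}(\mathcal S,\Pi)$ be the probability that this solution is incorrect, that is, one minus Pass@1. Let $\mathrm{err}^*(\Pi)$ be its minimum over all strategies. The *regret* is
$$\mathrm{Reg}(\mathcal S,\Pi)=\mathrm{err}(\mathcal S,\Pi)-\mathrm{err}^*(\Pi).$$
We write $\theta$ in place of $\Pi$ for a point mass.

### 2.2 Existing Strategies and Guarantees

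A *consensus set* is a maximal set of identical rows. MaxPass selects a row with the most ones. CodeT selects a consensus set maximizing its size times the number of tests it passes.

To define $\mathcal B^4$, fix hyperparameters $\alpha_k,\beta_k>0$ for $k\in\{x,y,1,0\}$, and let
$$f_k(n,m)=\mathrm B(n+\alpha_k,\,m-n+\beta_k)/\mathrm B(\alpha_k,\beta_k).$$
Consider a set $S$ of $n_x$ identical rows, each with $n_y$ ones. The other rows have $m_1=(N-n_x)n_y$ entries in the columns that $S$ passes, of which $n_1$ are ones. Define $m_0$ and $n_0$ likewise for the columns that $S$ fails. Then
$$\mathrm{Score}(S)=f_x(n_x,N)\,f_y(n_y,M)\,f_1(n_1,m_1)\,f_0(n_0,m_0).$$
The strategy $\mathcal B^4$ selects from a consensus set of highest score.

Theorem 1 of [1] bounds the absolute error of the posterior estimated from this score by
$$\frac{2}{P(E)}\big(c_1\Delta_{\theta_1}+c_0\Delta_{\theta_0}+c_x\Delta_{\theta_x}+c_y\Delta_{\theta_y}\big).\tag{1}$$
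Here $c_k\in(0,1)$, and $\Delta_{\theta_k}$ is the total variation distance between the true and the Beta prior of $\theta_k$.

Since $P(E)$ is unknown to the user, we normalize the scores of the consensus sets to sum to one and give all other sets weight zero. This changes no decision. We call the result $\hat P(S\mid E)$ and study the error over all configurations at once:
$$\Delta=\max_S\big|P_\Pi(X=S\mid E)-\hat P(S\mid E)\big|.$$

We address four research questions.

- *RQ1: How large is $\Delta$ when the priors are arbitrary?*
- *RQ2: What is the error probability of $\mathcal B^4$?*
- *RQ3: Can another strategy do better without knowing the prior?*
- *RQ4: Which conditions do these guarantees require?*

## 3 Methodology

We first simplify the problem and then state the approximation theorem. All proofs are in the Appendix.

### 3.1 Reduction to One Correct Solution

Let $P_i$ be the law of $E$ given $X=\{i\}$, with expectation $\mathbb E_i$. Let $Q_i$ be its average over the Beta priors of $(\theta_y,\theta_1,\theta_0)$, so that $\mathrm{Score}(\{i\})=f_x(1,N)Q_i(E)$. Define
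$$w_i=\frac{P_i(E)}{\sum_lP_l(E)},\qquad \hat w_i=\frac{Q_i(E)}{\sum_lQ_l(E)},\qquad D=\max_i|w_i-\hat w_i|,$$
$$A^*=\mathbb E_1\max_iw_i,\qquad \hat A=P_1\big(Q_1(E)>Q_i(E)\text{ for all }i\ne1\big).$$
By symmetry, $A^*$ is the optimal accuracy given $|X|=1$. Put $\rho=P_\theta(|X|=1)$.

**Lemma 3.1.** *There are $C_0,c>0$ such that, for $\theta\in\Theta_\varepsilon$, $M\ge C_0\ln N$ and $\tau=e^{-c\min(N,M)}$,*
$$\mathrm{err}^*(\theta)=\rho(1-A^*)+O(\tau),\qquad \mathrm{err}(\mathcal B^4,\theta)\le\rho(1-\hat A)+O(\tau),$$
$$\mathbb E_\theta\Delta=\rho\,\mathbb E_1D+O(\tau).$$

### 3.2 Two Statistics per Solution

Let $p=\theta_y\theta_1+(1-\theta_y)\theta_0$ be the pass rate of an incorrect solution. Put $\sigma^2=p(1-p)$, $a=\theta_y-p$ and $\delta=\theta_1-\theta_0$. The *signal* and its *strength* are
$$\mu=\big(\sqrt M\,a/\sigma,\ \sqrt{NM}\,\delta\big),\qquad \lambda=\|\mu\|.$$
With $\xi_{ij}=(E_{ij}-p)/\sigma$, define $Z_i=(U_i,V_i)$ and $W$ by
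$$U_i=\frac{\sum_j\xi_{ij}}{\sqrt M},\qquad V_i=\frac{\sum_j\xi_{ij}\sum_{l\ne i}\xi_{lj}}{\sqrt{NM}},\qquad W=\frac{\sum_{l,j}\xi_{lj}}{\sqrt{NM}}.$$
Thus $U_i$ measures how many tests solution $i$ passes, and $V_i$ measures its agreement with the other solutions. Let $R$ be the law of a matrix of independent $\mathrm{Bern}(p)$ entries.

**Lemma 3.2.** *Let $\theta\in\Theta_\varepsilon$, $M\ge\ln^4N$ and $1\le L\le2M^{1/6}$. If $\lambda$, $|W|$ and $\|Z_i\|$ are at most $L$, then up to additive errors $O(1+L^2/\sqrt N)$,*
$$\ln\frac{P_i(E)}{R(E)}=\langle\mu,Z_i\rangle-\frac{\lambda^2}2,\qquad \ln\frac{Q_i(E)}{R(E)}=\frac{\|Z_i\|^2+W^2}2-\ln(NM^{3/2}).$$

The lemma suggests where $r_N$ comes from. Among $N$ standard Gaussian points in the plane, the largest projection on a fixed direction is about $b-\kappa$, while the largest length is about $b$. Not knowing the direction therefore costs $\kappa$ in signal strength.

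### 3.3 Removing Prior Knowledge

**Theorem 1 (Prior-free approximation error).** *Uniformly in $M\ge\ln^4N$, with the supremum over all priors on $\Theta_\varepsilon$,*
$$\sup_\Pi\mathbb E_\Pi\Delta=3r_N+O(1/b).$$
*For any other estimate of the posterior computed from $E$ alone, this supremum is at least $r_N/2-O(1/b)$. Both lower bounds already hold for point masses, and hence for product priors.*

Unlike (1), this bound contains neither $1/P(E)$ nor a distance between priors. If such distances are known to be small, their product can take the place of their sum.

**Corollary 1 (Use of partial prior knowledge).** *Let $M\ge\ln^4N$. Every prior satisfies $\mathbb E_\Pi\Delta\le3r_N+C/b+\Pi(v<\varepsilon)$. Every product prior satisfies*
$$\mathbb E_\Pi\Delta\le\Big(3r_N+\frac Cb\Big)P_\Pi(|X|=1)\,\Delta_{\theta_y}\Delta_{\theta_1}\Delta_{\theta_0}+\frac{C\ln b}{\sqrt M}+\frac CN+\Pi(v<\varepsilon).$$

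Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\mathbb E_\Pi\Delta\to0$ for every fixed prior with $\Pi(v=0)=0$. This includes every prior with a density.

> **Answer to RQ1:** The worst expected approximation error is $(3+o(1))r_N$, and this rate is optimal.

## 4 Theoretical Analysis

Chen et al. [1, Section 4] give Gaussian formulas for errors of MaxPass and CodeT, and ask for a similar analysis of $\mathcal B^4$. The next theorem provides one.

**Theorem 2 (Error probability).** *Let $\theta\in\Theta_\varepsilon$ and $M\ge\ln^4N$. Then*
$$\begin{aligned}\mathrm{err}^*(\theta)&=\rho\,\Phi(b-\lambda-\kappa)+O(\rho/b+\tau),\\ \mathrm{err}^*(\theta)\le\mathrm{err}(\mathcal B^4,\theta)&\le\rho\,\Phi(b-\lambda)+O(\rho/b+\tau),\\ \mathbb E_\theta\Delta&=3\rho\kappa\,\varphi(b-\lambda)+O(\rho/b+\tau).\end{aligned}$$
*There is $C_1$ such that, for $\lambda\ge C_1b$, all three quantities are at most $Ce^{-c\min(\lambda^2,N,M)}$.*

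For fixed $\theta$, we have $\lambda^2\ge c_\theta M$ with $c_\theta>0$ unless $\theta_y=\theta_1=\theta_0$. The errors are then exponentially small in $\min(N,M)$.

> **Answer to RQ2:** The error probability of $\mathcal B^4$ is $\rho\,\Phi(\sqrt{2\ln N}-\lambda)+O(\rho r_N+\tau)$.

**Theorem 3 (Minimax optimality).** *Uniformly in $M\ge\ln^4N$, with suprema over all priors on $\Theta_\varepsilon$,*
$$\sup_\Pi\mathrm{Reg}(\mathcal B^4,\Pi)=r_N+O(1/b),\qquad \inf_{\mathcal S}\sup_\Pi\mathrm{Reg}(\mathcal S,\Pi)=r_N+O(1/b).$$
*The worst-case regrets of MaxPass and CodeT tend to $1$.*

> **Answer to RQ3:** No strategy improves the leading term of the worst-case regret of $\mathcal B^4$, whichever fixed hyperparameters $\mathcal B^4$ uses.

We finally consider smaller test suites and the role of Assumption 2.

**Theorem 4 (Impact of the number of tests).** *If $C_0$ is large enough and $M\ge C_0\ln N$, every prior on $\Theta_\varepsilon$ satisfies $\mathrm{Reg}(\mathcal B^4,\Pi)=O(r_N)$.*

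**Proposition 1 (Limits of prior-free selection).** *Without Assumption 2, every strategy has worst-case regret at least $1/2-o(1)$, for any $M\ge1$. Under Assumption 2 with $M=\log_2N$, every strategy has worst-case regret at least $(1-1/e)^2/2-o(1)$.*

> **Answer to RQ4:** A fixed noise level and $C_0\ln N$ tests suffice for vanishing regret. The noise condition cannot be dropped, and $C_0$ cannot be lowered to $1/\ln2$.

## 5 Discussion

### 5.1 Limitations

**Form of the bound.** Bound (1) applies to each matrix of any size. Ours concern the normalized scores, hold in expectation, and require large $N$. They remove the dependence on prior accuracy, but do not imply (1) matrix by matrix.

**Hyperparameters.** Our constants depend on the hyperparameters. The experiments of [1] use values from $10^3$ to $10^6$ with $N\le100$, and our theorems give no numerical guarantee there.

**Theoretical results.** We prove the sharp constants only for $M\ge\ln^4N$. For estimating the posterior, as opposed to selecting a solution, $\mathcal B^4$ is shown to be optimal within a factor $6+o(1)$.

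### 5.2 Threats to Validity

The results rely on Assumption 1. Real incorrect programs often share bugs, so identical rows are weaker evidence in practice than in the model. We make no empirical claim.

## 6 Related Work

**Analysis of code selection.** The model, the strategy and bound (1) are due to Chen et al. [1]. The closest later work is by Cai [2], who computes exact candidate marginals under the Beta priors and sharply bounds their difference from the $\mathcal B^4$ scores. Cai also studies failure and observational ambiguity with a fixed number of tests. Proposition 1 uses the same standard two-world method. Fan et al. [6] recalibrate the priors from labeled tasks. Menet et al. [4] and Sun et al. [5] analyze similarity-based selection and test weighting, respectively.

**The cost of unknown parameters.** Comparing a universal rule with an informed one is a classical theme [14], and dimension-dependent logarithmic penalties are known in universal compression [13]. Universal outlier testing [11, 12] seeks one anomalous sequence among independent ones. In our problem, the correct row determines the law of all the others. Mariadassou and Matias [15] prove posterior concentration in latent block models with fixed positive class proportions. Our worst case has a class of size one and parameters that approach each other.

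**Proof techniques.** Lemma A.1 follows the testing method of Schwartz [10]. Inequality (11) is the Verdú–Han converse [8]. Combining exponential tilting with a normal approximation goes back to Cramér and to Bahadur and Ranga Rao [16]. Its use within a union bound follows Polyanskiy, Poor and Verdú [9].

## 7 Conclusion and Future Work

Under a fixed noise level, $\mathcal B^4$ approaches the optimal strategy uniformly over all priors, and its worst-case regret is asymptotically the smallest possible. It remains to find the sharp constant when $M\asymp\ln N$, and to treat correlated incorrect solutions.

## Appendix A. Proofs

Let $d=\theta_y\theta_1(1-\theta_1)+(1-\theta_y)\theta_0(1-\theta_0)$. On $\Theta_\varepsilon$ we have $d\ge\varepsilon$ and $\theta_x\le1-\varepsilon$. Since $\sigma^2\ge d$ and $1-\delta\ge d$, also $p\in[\varepsilon,1-\varepsilon]$ and $1-\delta\ge\varepsilon$.

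Stirling's formula gives $\Gamma(n+\alpha)/\Gamma(n+1)\asymp(n+1)^{\alpha-1}$, and hence
$$f_k(n,m)\ge(m+2)^{-C}\tbinom mn^{-1}\ge(m+2)^{-C}\max_tt^n(1-t)^{m-n},\tag{2}$$
$$f_k(n,m)\asymp m^{-1/2}\max_tt^n(1-t)^{m-n}\quad\text{if }n/m\in[\varepsilon/2,1-\varepsilon/2].\tag{3}$$

We use the Berry–Esseen theorem in the following form [7]. Let $z_1,\dots,z_M$ be i.i.d. centered vectors in $\mathbb R^k$ with identity covariance. On every convex set, the law of $M^{-1/2}\sum_jz_j$ differs from the standard Gaussian law by at most $C_k\mathbb E\|z_1\|^3/\sqrt M$, where $C_k$ depends only on $k$.

### A.1 Proof of Lemma 3.1

Let $\mathcal D$ be the event that every incorrect row has Hamming distance at least $\varepsilon M/2$ from every other row. Given $X$, the columns are independent, and an incorrect row differs from another row in a given column with probability at least $d$. Hoeffding's inequality gives $P_\theta(\mathcal D^c)\le N^2e^{-\varepsilon^2M/2}$. Also $P_\theta(|X|\ge N-1)\le N\theta_x^{N-2}$. Both probabilities are $O(\tau)$.

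**One correct solution.** On $\mathcal D\cap\{|X|=1\}$ the rows are distinct. The true posterior is then $w$, and the estimated posterior is $\hat w$.

**Several correct solutions.** Let $\mathcal D'=\mathcal D\cap\{2\le|X|\le N-2\}$. On $\mathcal D'$, the set $X$ is the unique consensus set $S(E)$ with more than one member. For such a matrix, every other value of $X$ violates $\mathcal D$. Therefore
$$\mathbb E_\theta\big[1-P_\theta(X=S(E)\mid E);\mathcal D'\big]\le P_\theta(\mathcal D^c).$$

Let $F_i$ be the event that there are three rows other than $i$, two of them identical and the third at distance at least $\varepsilon M/2$ from them. On $\mathcal D'$, it holds for every $i\notin X$.

Under $P_i$ with any parameters, fix three such row indices and condition on their column sums. In the columns where the three entries are not all equal, the position of the minority entry is uniform and independent across columns. Hence $P_i(F_i)\le N^33^{-\varepsilon M/2}$, and the same bound holds for $Q_i(F_i)$.

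Exchangeability gives $P_\theta(X=S)\le\binom N{|S|}^{-1}$. So (2) gives $P_\theta(X=S,E)\le(NM)^C\,\mathrm{Score}(S)$. Summing over the matrices that occur on $\mathcal D'$, and using $\mathrm{Score}(\{i\})\le Q_i(E)$, we get
$$\mathbb E_\theta\big[1-\hat P(S(E)\mid E);\mathcal D'\big]\le(NM)^C\sum_iQ_i(F_i)=O(\tau).$$
Thus $\mathcal D'$ contributes $O(\tau)$ to $\mathbb E_\theta\Delta$. It also contributes $O(\tau)$ to the error of $\mathcal B^4$, since an error requires $\hat P(S(E)\mid E)\le1/2$.

Finally, $\mathrm{err}^*(\theta)\ge\rho(1-A^*)$. Selecting a repeated row when there is one, and a maximizer of $w_i$ otherwise, attains this up to $O(\tau)$. ∎

### A.2 Proof of Lemma 3.2

For $S=\{i\}$, put $m=(N-1)M$, $q=n_y/M$, $t_1=n_1/m_1$, $t_0=n_0/m_0$ and $\bar t=qt_1+(1-q)t_0$. The definitions give
$$q-p=\frac{\sigma U_i}{\sqrt M},\qquad \bar t-p=\frac\sigma m\big(\sqrt{NM}\,W-\sqrt M\,U_i\big),$$
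$$q(1-q)(t_1-t_0)=\frac1m\sum_j(E_{ij}-q)\sum_{l\ne i}(E_{lj}-p)=\frac{\sigma^2}m\big(\sqrt{NM}\,V_i-\sqrt N\,U_iW+U_i^2\big).$$
It follows that $q(1-q)/\sigma^2=1+O(L/\sqrt M)$ and
$$\frac{\sqrt m(\bar t-p)}\sigma=W+O\Big(\frac L{\sqrt N}\Big),\qquad \sqrt m(t_1-t_0)=V_i+O\Big(\frac{L^2}{\sqrt M}+\frac LN\Big).\tag{4}$$
In particular, $q$ and $\theta_y$ are within $O(L/\sqrt M)$ of $p$, while $t_1,t_0,\theta_1,\theta_0$ are within $O(L/\sqrt m)$ of $p$.

For $s,t$ near $p$, Taylor's theorem gives
$$h(s,t):=t\ln\frac sp+(1-t)\ln\frac{1-s}{1-p}=\frac{(s-p)(t-p)-(s-p)^2/2}{\sigma^2}+O\big(|s-p|^3+|t-p|^3\big).$$
In both applications below, the cubic terms total $O(L^3/\sqrt M)=O(1)$.

**Computing the score.** By (3), up to $O(1)$,
$$\begin{aligned}\ln\frac{Q_i}R+\ln(NM^{3/2})&=Mh(q,q)+m_1h(t_1,t_1)+m_0h(t_0,t_0)\\&=\frac{U_i^2}2+\frac m{2\sigma^2}\big[(\bar t-p)^2+q(1-q)(t_1-t_0)^2\big].\end{aligned}$$
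Substituting (4) proves the second formula.

**Computing the likelihood.** We have
$$\ln(P_i/R)=Mh(\theta_y,q)+m_1h(\theta_1,t_1)+m_0h(\theta_0,t_0).$$
The first term is $\mu_1U_i-\mu_1^2/2+O(1)$. For the others, write
$$\theta_1-p=(1-q)\delta+(q-\theta_y)\delta,\qquad \theta_0-p=-q\delta+(q-\theta_y)\delta.$$
Dropping $(q-\theta_y)\delta$ costs $O(L^3/\sqrt M)$ and leaves
$$\frac{mq(1-q)}{\sigma^2}\Big[\delta(t_1-t_0)-\frac{\delta^2}2\Big]=\mu_2V_i-\frac{\mu_2^2}2+O(1+L^2/N).\qquad∎$$

### A.3 Strong Signals

**Lemma A.1.** *For $\theta\in\Theta_\varepsilon$ and every $M\ge1$,*
$$\mathbb E_1[2-w_1-\hat w_1]\le(NM)^Ce^{-c\min(\lambda^2,M)}.$$

*Proof.* Fix $i\ne1$ and $l\notin\{1,i\}$. Let $T=\sum_j(E_{1j}-E_{lj})\psi_j$, where $\psi_j\in[-1,1]$ is a fixed function of column $j$ with rows $1$ and $l$ removed. Under $P_i$ with any parameters, the summands are i.i.d. and centered. Under $P_1$ they are i.i.d. with mean
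$$\gamma=a\,\mathbb E_1\psi_j+\theta_y(1-\theta_y)(1-\delta)\big(\mathbb E_1[\psi_j\mid Y_j=1]-\mathbb E_1[\psi_j\mid Y_j=0]\big).$$
A constant $\psi_j$ achieves $\gamma=|a|$.

If $|a|\le\varepsilon/2$, then $\theta_y(1-\theta_y)(1-\delta)\ge c$. In this case, consider also $\psi_j=\pm1\{\text{the }N-2\text{ entries sum to at least }k\}$, with $k=\lceil p(N-2)\rceil$. The function $t\mapsto P(\mathrm{Bin}(N-2,t)\ge k)$ is increasing. Its derivative is $(N-2)P(\mathrm{Bin}(N-3,t)=k-1)$, which by Stirling's formula is at least $c\sqrt N$ for $|t-p|\le N^{-1/2}$. Since $p$ lies between $\theta_0$ and $\theta_1$, one of the signs gives $\gamma\ge c\min(1,\sqrt N|\delta|)-|a|$.

In every case, the better choice satisfies $\gamma\ge0$ and $M\gamma^2\ge c\min(\lambda^2,M)$. Let $F=\{T>M\gamma/2\}$. By Hoeffding's inequality, each of $P_1(F^c)$, $P_i(F)$ and $Q_i(F)$ is at most $e^{-M\gamma^2/8}$.

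Pointwise, $P_1w_i\le P_i$. By (2), also $P_1\hat w_i\le(NM)^CQ_1\hat w_i\le(NM)^CQ_i$. Hence
$$\mathbb E_1[w_i+\hat w_i]\le2P_1(F^c)+P_i(F)+(NM)^CQ_i(F).$$
Sum over $i\ne1$. ∎

**Column moments.** Put $g_{ij}=N^{-1/2}\sum_{l\ne i}\xi_{lj}$ and $z_{ij}=\xi_{ij}(1,g_{ij})$, so that $Z_i=M^{-1/2}\sum_jz_{ij}$. Suppose $s:=\lambda/\sqrt M\le1$. Under $P_1$ the columns are i.i.d., and we have three facts.

(M1) *The variables $z_{ij}$, $g_{ij}$ and $N^{-1/2}\sum_l\xi_{lj}$ have sub-Gaussian norm $O(1)$.* Given $Y_j$, the $\xi_{lj}$ are bounded and independent, and the normalized sums have conditional mean $O(\sqrt N|\delta|+1)=O(1)$.

(M2) *For $i\ne l$, the vector $(z_{ij},z_{lj})$ has mean $O(s)$ and covariance $I_4+O(s+N^{-1/2})$.* Under $R$, direct expansion gives mean zero, covariance $I_4+O(N^{-1/2})$ and bounded fourth moments. The $\chi^2$-divergence of a column under $P_1$ from a column under $R$ is at most
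$$(1+a^2/\sigma^2)(1+\delta^2/\sigma^2)^{N-1}-1=O(s^2).$$
By Cauchy–Schwarz, the first and second moments change by $O(s)$.

(M3) *The quantities $\mathbb E_1Z_1-\mu$, $\mathbb E_1W$ and $\mathbb E_1Z_i$ for $i\ne1$ are $O(\lambda^2/\sqrt M+\lambda/\sqrt N)$.* This follows by summing the identities below, valid for distinct $i,l\ne1$, and using $\theta_y(1-\theta_y)/\sigma^2=1+O(s)$:
$$\mathbb E_1\xi_{1j}=\frac a\sigma,\quad\mathbb E_1\xi_{ij}=0,\quad\mathbb E_1\xi_{1j}\xi_{ij}=\frac{\delta\theta_y(1-\theta_y)}{\sigma^2},\quad\mathbb E_1\xi_{ij}\xi_{lj}=\frac{\delta^2\theta_y(1-\theta_y)}{\sigma^2}.$$

From here through A.6, assume $M\ge\ln^4N=b^8/16$. Let $\mathcal G(t)$ be the event that $\|Z_1-\mu\|$, $|W|$ and all $\|Z_i\|$ with $i\ne1$ are at most $t$. For $\lambda\le M^{1/6}$ and $t\ge\lambda/10$, (M1) and (M3) give
$$P_1(\mathcal G(t)^c)\le CNe^{-ct^2}.\tag{5}$$

We deduce that, for a large enough $C_1\ge2$,
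$$\mathbb E_1[2-w_1-\hat w_1]\le e^{-c\min(\lambda^2,M)}\le N^{-2}\qquad\text{whenever }\lambda\ge C_1b.\tag{6}$$
For $\lambda\ge M^{1/6}$, this follows from Lemma A.1, because $M^{1/3}/\ln(NM)\to\infty$ uniformly. For $C_1b\le\lambda\le M^{1/6}$, apply Lemma 3.2 on $\mathcal G(\lambda/10)$ with $L=1.1\lambda$. It shows that $P_1/P_i$ and $Q_1/Q_i$ are at least $e^{\lambda^2/4}$ for all $i\ne1$. Together with (5), this proves (6).

### A.4 Gaussian Comparison

Now let $\lambda\le C_1b$. By (5), we can choose $C_2$ so that $\mathcal G=\mathcal G(C_2b)$ satisfies $P_1(\mathcal G^c)\le N^{-2}$. On $\mathcal G$, Lemma 3.2 holds for every $i$ with error $O(1)$. Write $\mu=\lambda u$ with $\|u\|=1$, and let $\zeta_i=\langle u,Z_i\rangle$.

**Lemma A.2.** *Let $J$ be any interval of length $1/b$. For $t\ge b/2$,*
$$P_1(\zeta_1\ge t)=\Phi(\lambda-t)+O(1/b),\qquad P_1(\|Z_1\|\ge t)=\Phi(\lambda-t)+O(1/b),\tag{7}$$
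$$P_1(\mathcal G,\ \zeta_1\in J,\ \zeta_2\ge t)\le Cb^{-2}e^{-t^2/2}.\tag{8}$$
*For $t\ge0$,*
$$P_1(\mathcal G,\|Z_2\|\ge t)\le Ce^{-t^2/2},\qquad P_1(\mathcal G,\|Z_1\|\in J,\|Z_2\|\ge t)\le Cb^{-1}e^{-t^2/2}.\tag{9}$$
*With probability $1-O(1/b)$,*
$$\sum_{i\ne1}e^{\|Z_i\|^2/2}\ge(N-1)b^2/16.\tag{10}$$

*Proof.* Let $H$ be $(Z_1-\mu,Z_2)$ or $(Z_2,Z_3)$. By (M2) and (M3), it has mean $O(b^{-2})$ and covariance $I_4+O(b^{-3})$. By (M1), the cumulant generating function of one column has bounded third derivatives on the unit ball. So for $\|h\|=O(b)$,
$$\ln\mathbb E_1e^{\langle h,H\rangle}=\frac{\|h\|^2}2+O\Big(\frac1b+\frac{b^3}{\sqrt M}\Big)=\frac{\|h\|^2}2+O(1/b).\tag{$*$}$$

**Proof of (7).** By Berry–Esseen for half-planes and discs, we may replace $Z_1$ by a $\mathcal N(\mu,I_2)$ vector at cost $O(b^{-2})$. This gives the first formula. Let $\omega$ be the component of that vector orthogonal to $u$. Then
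$$\zeta_1\ge t\ \Longrightarrow\ \|Z_1\|\ge t\ \Longrightarrow\ |\zeta_1|\ge t-\omega^2/t.$$
As $\omega$ is independent of $\zeta_1$, the last event has probability at most $\Phi(\lambda-t)+\Phi(-t)+O(1/t)$.

**Proof of (8) and (9).** Let $K\subset\mathbb R^4$ be a cube of side $1/b$ with center $h$, where $\|h\|=O(b)$. Tilt the law by $e^{\langle h,H\rangle}$. The columns remain i.i.d., with covariance $I_4+o(1)$ and bounded third moments. By Berry–Esseen, the tilted probability of $\{H\in K\}$ is $O(b^{-4}+M^{-1/2})=O(b^{-4})$. On this event, $\langle h,H\rangle=\|h\|^2+O(1)$. Undoing the tilt with $(*)$ gives
$$P_1(H\in K)\le Cb^{-4}e^{-\|h\|^2/2},$$
which is at most a constant times the standard Gaussian measure of $K$.

Cover each event in (8) and (9) by cubes from a grid. Its probability is then at most $C$ times the Gaussian measure of its $2/b$-neighborhood. The events are empty for $t>C_2b$, and otherwise moving $t$ by $2/b$ changes Gaussian tails by a bounded factor.

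Under the Gaussian law, $Z_1$ and $Z_2$ are independent, $P(\|Z_2\|\ge t)=e^{-t^2/2}$, and $P(\zeta_2\ge t)\le e^{-t^2/2}/t$. It remains to note that $\zeta_1$ and $\|Z_1\|$ have bounded densities. The density of $\|Z_1\|$ is $te^{-(t^2+\lambda^2)/2}I_0(\lambda t)$, where
$$I_0(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{x\cos\phi}\,d\phi\le\frac{Ce^x}{\sqrt{1+x}}.$$
So it is at most $Cte^{-(t-\lambda)^2/2}/\sqrt{1+\lambda t}$, which is bounded both for $\lambda\ge t/2$ and for $\lambda<t/2$.

**Proof of (10).** Let $F(z)$ be the average of $e^{\langle h,z\rangle-\|h\|^2/2}$ over the disc $\|h\|\le b/2$. Extending the integral to the plane gives $F(z)\le8b^{-2}e^{\|z\|^2/2}$. By $(*)$,
$$\mathbb E_1F(Z_2)=1+O(1/b),\quad\mathbb E_1F(Z_2)F(Z_3)=1+O(1/b),\quad\mathbb E_1F(Z_2)^2\le Ce^{b^2/4}=C\sqrt N.$$
The average of $F(Z_i)$ over $i\ne1$ therefore has variance $O(1/b)$. By Chebyshev's inequality, it exceeds $1/2$ with probability $1-O(1/b)$. ∎

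### A.5 Proof of Theorem 2

By Lemma 3.1, the three formulas follow from
$$A^*=\Phi(\lambda-b+\kappa)+O(1/b),\quad\hat A\ge\Phi(\lambda-b)-O(1/b),\quad\mathbb E_1D=3\kappa\varphi(\lambda-b)+O(1/b).$$
Each of $1-A^*$, $1-\hat A$ and $\mathbb E_1D$ is at most $2\mathbb E_1[2-w_1-\hat w_1]$. So for $\lambda\ge C_1b$, (6) proves these claims and the exponential bound.

Assume now $\lambda\le C_1b$. We repeatedly split the range of $\zeta_1$ or $\|Z_1\|$ into intervals of length $1/b$, and use $\sum_{k\ge0}e^{-(t+k/b)^2/2}\le Ce^{-t^2/2}$ for $t\ge b/2$. Recall that $e^{b^2/2}=N$ and $e^{b\kappa}=b$.

**Upper bound on $A^*$.** For any laws $P'_1,\dots,P'_N,R'$ and any strategy $\mathcal S$,
$$\frac1N\sum_iP'_i(\mathcal S=i)\le\frac1N\sum_iP'_i\Big(P'_i(E)>\frac NbR'(E)\Big)+\frac1b.\tag{11}$$
Indeed, the matrices outside the $i$-th event contribute at most $R'(\mathcal S=i)/b$ to the left side.

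Take $P'_i=P_i$ and $R'=R$. By symmetry, the $N$ probabilities on the right are equal. On $\mathcal G$,
$$\ln(P_1/R)=\lambda\zeta_1-\lambda^2/2+O(1)\le\max(\zeta_1,0)^2/2+C.$$
So $P_1/R>N/b$ forces $\zeta_1\ge\sqrt{b^2-2\ln b-2C}\ge b-\kappa-O(1/b)$. By (7), $A^*\le\Phi(\lambda-b+\kappa)+O(1/b)$.

**Lower bound on $A^*$.** Select a maximizer of $\zeta_i$. By (8), the probability of an error on $\mathcal G\cap\{\zeta_1\ge b-\kappa\}$ is at most
$$CNb^{-2}e^{-(b-\kappa)^2/2}=O(1/b).$$
By (7), $A^*\ge\Phi(\lambda-b+\kappa)-O(1/b)$.

**Lower bound on $\hat A$.** On $\mathcal G$, the inequality $Q_i\ge Q_1$ implies $\|Z_i\|^2\ge\|Z_1\|^2-C$. By (9), this happens for some $i\ne1$ on $\mathcal G\cap\{\|Z_1\|\ge b\}$ with probability at most $CNb^{-1}e^{-b^2/2}=O(1/b)$. Now apply (7).

**The posterior error.** Let $t_*=\sqrt{b^2+4\ln b}=b+2\kappa+O(1/b)$, so that $e^{t_*^2/2}=Nb^2$. Let $\mathcal A=\{\|Z_1\|\ge t_*\}$. We prove three estimates.

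First, $P_1w_i\le P_i$, symmetry and (9) give
$$\mathbb E_1[1-w_1;\mathcal A]\le\sum_{i\ne1}P_i(\mathcal A)\le NP_1(\|Z_2\|\ge t_*)=O(b^{-2}).$$

Second, on $\mathcal G$ we have $\hat w_2\le C\min\big(1,e^{(\|Z_2\|^2-\|Z_1\|^2)/2}\big)$. Integrating the tail bound (9) gives
$$\mathbb E_1\big[\hat w_2;\mathcal G,\ t\le\|Z_1\|\le t+1/b\big]\le Cb^{-1}(1+t^2)e^{-t^2/2}.$$
Only $t=O(b)$ occurs on $\mathcal G$. Summing over intervals and rows gives
$$\mathbb E_1[1-\hat w_1;\mathcal A]\le CNbe^{-t_*^2/2}+N^{-2}=O(1/b).$$

Third, we show $\mathbb E_1[\max_i\hat w_i;\mathcal A^c]=O(1/b)$. When $\mathcal G$ and (10) hold, $\hat w_i\le Ce^{\|Z_i\|^2/2}/(Nb^2)$ for every $i$. By (9), with probability $1-O(1/b)$ all $i\ne1$ satisfy $e^{\|Z_i\|^2/2}\le Nb$, and then $\hat w_i\le C/b$. For $i=1$, (9) with $t=0$ gives
$$\mathbb E_1\big[e^{(\|Z_1\|^2-t_*^2)/2};\mathcal G\cap\mathcal A^c\big]\le\frac Cb\sum_{k\ge0}e^{-k/2}=O(1/b).$$

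On $\mathcal A$ use $D\le2-w_1-\hat w_1$, and on $\mathcal A^c$ use $|D-\max_iw_i|\le\max_i\hat w_i$. The three estimates yield
$$\begin{aligned}\mathbb E_1D&=\mathbb E_1[\max_iw_i;\mathcal A^c]+O(1/b)=A^*-P_1(\mathcal A)+O(1/b)\\&=\Phi(\lambda-b+\kappa)-\Phi(\lambda-b-2\kappa)+O(1/b).\end{aligned}$$
Since $\kappa^2=O(1/b)$, this equals $3\kappa\varphi(\lambda-b)+O(1/b)$. ∎

### A.6 Proofs of Theorems 1 and 3 and Corollary 1

**Upper bounds.** The posterior under $\Pi$ is the conditional expectation, given $E$, of the posterior under $\theta$. Jensen's inequality gives $\mathbb E_\Pi\Delta\le\int\mathbb E_\theta\Delta\,d\Pi$, where each $\Delta$ refers to its own prior. Also $\mathrm{err}^*(\Pi)\ge\int\mathrm{err}^*(\theta)\,d\Pi$. It therefore suffices to consider point masses. For these, Theorem 2 and $\varphi\le1/\sqrt{2\pi}$ give error at most $3r_N+O(1/b)$ and regret at most $r_N+O(1/b)$.

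**A circle of hard parameters.** For a unit vector $u=(u_1,u_2)$, put $\delta=bu_2/\sqrt{NM}$ and define $\theta(u)$ by
$$\theta_x=N^{-2},\quad\theta_y=\frac12+\frac{bu_1}{2\sqrt M},\quad\theta_1=\frac12+(1-\theta_y)\delta,\quad\theta_0=\frac12-\theta_y\delta.$$
Then $p=1/2$, $\mu=bu$, $\rho=1-O(1/N)$ and $v\to1/4$. So $\theta(u)\in\Theta_\varepsilon$, and $R$, $W$ and the $Z_i$ do not depend on $u$. Theorem 2 gives
$$\mathbb E_{\theta(u)}\Delta=3r_N+O(1/b),\qquad\mathrm{err}^*(\theta(u))=\tfrac12-r_N+O(1/b).\tag{12}$$
This completes the first claim of Theorem 1.

**Lower bound for every strategy.** Let $\bar P_i$ be the average of $P_i$ over uniform $u$. On the event $\mathcal G$ of the direction that generated the data, Lemma 3.2 applies to every direction simultaneously. Thus
$$\frac{\bar P_1}R\le Ce^{-b^2/2}I_0(b\|Z_1\|)\le\frac{CNe^{b(\|Z_1\|-b)}}{\sqrt{1+b\|Z_1\|}}.$$
If this exceeds $N/b$, then $\|Z_1\|>b/2$. The denominator is then at least $b/\sqrt2$, which forces $\|Z_1\|\ge b-C/b$. By (7), this has probability $1/2+O(1/b)$.

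Apply (11) with $P'_i=\bar P_i$ and $R'=R$. Every strategy has accuracy at most $1/2+O(1/b)$ on average over $u$. By (12), its regret at some $\theta(u)$ is at least $r_N-O(1/b)$.

**Lower bound for every posterior estimate.** Given an estimate, select the $i$ for which it assigns the largest value to $\{i\}$. When the rows are distinct, the conditional regret of this strategy is at most twice the maximum error of the estimate. Under $\theta(u)$, the rows are distinct with probability $1-O(1/N)$. The previous step therefore gives the bound $r_N/2-O(1/b)$.

**MaxPass and CodeT.** Take $\theta=(N^{-2},1/4,1/2,1/2)$. With probability $1-o(1)$, the rows are distinct, the only correct row has fewer than $3M/8$ ones, and some incorrect row has more. Both heuristics then fail. Since $\lambda^2=M/4$, Theorem 2 gives $\mathrm{err}^*(\theta)\to0$.

**Corollary 1.** The first bound follows from the Jensen step and $\Delta\le1$. For the second, (6) and Lemma 3.1 show that parameters in $\Theta_\varepsilon$ with $\lambda\ge C_1b$ contribute $O(1/N)$.

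For the other parameters in $\Theta_\varepsilon$, Theorem 2 gives $\mathbb E_\theta\Delta\le\rho(3r_N+C/b)+O(\tau)$. Their triples $(\theta_y,\theta_1,\theta_0)$ lie in the set $\mathcal C\subset[\varepsilon/2,1-\varepsilon/2]^3$ of triples with pairwise differences at most $Cb/\sqrt M$.

Each of the three prior factors is at most its Beta law plus a measure of mass $\Delta_{\theta_k}$. Expand their product. A term with a Beta factor gives $\mathcal C$ mass $O(b/\sqrt M)$, because the other coordinates confine that coordinate to a short interval on which its density is bounded. Hence
$$\Pi(\mathcal C)\le\Delta_{\theta_y}\Delta_{\theta_1}\Delta_{\theta_0}+O(b/\sqrt M).$$
The result follows because $\rho$ depends only on $\theta_x$ and $br_N=O(\ln b)$. ∎

### A.7 Proof of Theorem 4

By Theorem 3, we may assume $M<\ln^4N$, so $M\le b^8$. By Lemma 3.1, it suffices to show $A^*-\hat A=O(\kappa)$.

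Lemma A.1 gives a constant $C_3$ such that $1-\hat A\le1/N$ whenever $\min(\lambda^2,M)\ge C_3\ln N$. Take $C_0$ much larger than $C_3$. We may then assume that $\lambda^2\le C_3\ln N$, and that $s=\lambda/\sqrt M$ is below any prescribed small constant.

Let $R_0$ be the law of $E$ when every solution is incorrect, and put $\Lambda=P_1/R_0$. Rows $2,\dots,N$ have the same law under $P_1$ and $R_0$. Given those rows, the entries of row $1$ are independent under $R_0$, with pass probabilities between $\theta_0$ and $\theta_1$.

**Comparing the scores.** With $P_1$-probability $1-O(1/N)$, no row is constant and every column mean is within $b^2/\sqrt N$ of $p$. On this event, every singleton has $m_1,m_0\in[N-1,NM]$, and its rates $n_1/m_1$ and $n_0/m_0$ lie within $2b^2/\sqrt N$ of $p$.

Let $\mathcal N$ be the grid of triples $\theta'$ in which $\theta'_y\in\{0,1/M,\dots,1\}$, and $\theta'_1,\theta'_0$ range over that neighborhood of $p$ with mesh $(NM)^{-1/2}$. Then $|\mathcal N|\le b^C$. Rounding the empirical rates to the grid changes the likelihood by a bounded factor. So (2) and (3) give
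$$Q_1\ge\frac{b^{-C}}NP_1,\qquad Q_i\le\frac CN\max_{\theta'\in\mathcal N}P_i^{\theta'}.$$

For $i\ne1$, factor $P_i^{\theta'}/R_0$ into the ratio for rows $2,\dots,N$ and the conditional ratio for row $1$. The first has $P_1$-mean at most $1$. The second is at most $(1+Cb^2/\sqrt N)^M\le2$. By Markov's inequality and a union bound over $i$ and $\theta'$, with probability $1-O(1/b)$ we have $Q_i\le b^CR_0$ for all $i\ne1$.

Thus $\hat A\ge P_1(\Lambda>Nb^C)-O(1/b)$. Applying (11) with $R'=R_0$ gives
$$A^*-\hat A\le P_1\big(N/b<\Lambda\le Nb^C\big)+O(1/b).\tag{13}$$

**Bounding the window.** Given rows $2,\dots,N$, Bayes' rule and Taylor's theorem show that the log-odds of $Y_j=1$ are
$$\ln\frac p{1-p}+\frac a{\sigma^2}+\frac{\sqrt N\,\delta\,g_{1j}}\sigma+O\big(s^2(1+|g_{1j}|)\big).$$
A Bernoulli log-likelihood has bounded second derivative in the log-odds. So $\ln\Lambda$ is a sum of $M$ i.i.d. terms of the form
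$$\frac{\langle\mu,z_{1j}\rangle}{\sqrt M}+O\Big(s^2(1+g_{1j}^2)+\frac s{\sqrt N}\Big).$$
By (M1), (M2) and the smallness of $s$, each term has mean $O(s^2+s/\sqrt N)$, variance $\asymp s^2$ and third absolute moment $O(s^3)$. Hence $\ln\Lambda$ has variance $\asymp\lambda^2$ and mean at most $C_4\lambda^2+O(1)$.

If $C_4\lambda^2\le\frac12\ln N$, Chebyshev's inequality bounds the probability in (13) by $O(b^{-2})$. Otherwise $\lambda\asymp b$, and Berry–Esseen bounds it by $O(\ln b/\lambda+M^{-1/2})=O(\kappa)$. ∎

### A.8 Proof of Proposition 1

For the first claim, take $(\theta_y,\theta_1,\theta_0)=(1/2,0,1)$ and $\theta_x\in\{1/3,2/3\}$. Every row equals $Y$ or its complement. Complementing $X$ and $Y$ shows that the two laws of $E$ agree, apart from the exponentially small effect of conditioning on $X\ne\emptyset$. With probability $1-o(1)$, the correct rows are the minority in one case and the majority in the other. So the optimal errors tend to $0$, while the two errors of any single strategy sum to $1-o(1)$.

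For the second claim, take $\theta_x=N^{-2}$, $\theta_1=\theta_0=1/2$ and $\theta_y\in\{0,1\}$. We may assume $|X|=1$, which has probability $1-o(1)$. Knowing $\theta_y$, the best strategy selects among the rows equal to the corresponding constant vector. Its accuracy is
$$\mathbb E\frac1{1+\mathrm{Bin}(N-1,1/N)}\to1-e^{-1}.$$
Under the equal mixture of the two cases, the posterior is uniform on all constant rows. The average accuracy of any strategy is therefore at most
$$\mathbb E\frac1{1+\mathrm{Bin}(N-1,2/N)}\to\frac{1-e^{-2}}2.$$
The two limits differ by $(1-1/e)^2/2$. ∎
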